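\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prp}{Proposition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\theoremstyle{definition}
\newtheorem{con}{Contribution}

\newcommand{\E}{\operatorname{\mathbb{E}}}
\renewcommand{\P}{\operatorname{\mathbb{P}}}
\newcommand{\symd}{\mathbin{\triangle}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A Short Proof of Exact Submatrix Localization by the Multiscale Scan}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the theorem of Liu and Arias-Castro that a multiscale scan statistic exactly recovers an elevated submatrix of unknown size, at a signal strength within a constant factor of what is needed when the size is known. We give a one-page proof whose only probabilistic tools are the normal tail bound and the union bound. It yields a smaller constant and a finite-sample error bound, and it applies unchanged to sub-Gaussian noise. The identity on which it rests also shows that the estimator does not attain the sharp threshold of the known-size problem.
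\end{abstract}

\section{Introduction}

Submatrix localization, or biclustering, is the task of finding a set of rows and a set of columns of a noisy matrix on whose intersection the entries tend to be large. In gene expression data, for instance, such a block points to a group of genes that are active in the same samples \citep{shabalin}. The dimensions of the block are rarely known in advance, so a method has to compare candidates of different sizes.

\subsection{Localization with unknown size}

We observe an $M \times N$ matrix with entries
\begin{equation}\label{model}
X_{ij} = \theta\, 1_{\{(i,j) \in S^*\}} + \eps_{ij},
\end{equation}
where $\theta > 0$ and the $\eps_{ij}$ are independent standard normal variables. The goal is to recover $S^* = I^* \times J^* \subset [M] \times [N]$, which has $m^* = |I^*|$ rows and $n^* = |J^*|$ columns. Here $[M] = \{1, \dots, M\}$. Limits refer to the regime
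\begin{equation}\label{regime}
M, N, m^*, n^* \to \infty, \qquad \frac{\max(m^*, n^*)}{\min(M,N)} \to 0.
\end{equation}
The case of known size provides the benchmark. We quote it for comparison only.

\begin{thm}[\citealp{bis}, Theorems 2.1 and 2.2]\label{thm:known}
Assume \eqref{model} and \eqref{regime}, and let
\begin{multline*}
\theta_0 = \max\bigg\{
\frac{\sqrt{2\log m^*} + \sqrt{2\log(M-m^*)}}{\sqrt{n^*}},\
\frac{\sqrt{2\log n^*} + \sqrt{2\log(N-n^*)}}{\sqrt{m^*}}, \\
\frac{\sqrt{2m^*\log(M/m^*) + 2n^*\log(N/n^*)}}{\sqrt{m^*n^*}} \bigg\}.
\end{multline*}
If $\liminf \theta/\theta_0 > 1$, the $m^* \times n^*$ submatrix with the largest sum equals $S^*$ with probability tending to one. If $\limsup \theta/\theta_0 < 1$, no estimator has this property uniformly in $S^*$.
\end{thm}

For unknown $(m^*, n^*)$, \citet{lac} introduced an estimator that scans over all sizes with a size-dependent penalty. Their main result, recalled as Theorem~\ref{thm:lac} below, is that it recovers $S^*$ once $\theta$ exceeds a threshold of the same order as $\theta_0$. The argument they outline has three stages. It discards the candidates whose dimensions are far from $(m^*, n^*)$, then those that overlap little with $S^*$, and finally bounds the failure probability of each remaining candidate by that of a candidate differing from $S^*$ in a single row or column.

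\begin{con}[A short proof]
We prove this theorem in full, in a stronger finite-sample form. Regressing the score of a candidate on the score of $S^*$ reduces their comparison to one normal tail probability. We bound that probability by weights whose total is known in closed form, from the definition of the penalty and from the binomial theorem. There is no screening by size, no counting of candidates with a given overlap, no search for a worst candidate, and no asymptotic expansion of the penalty.
\end{con}

\begin{con}[A limit on the constant]
As a by-product, we show that the estimator can fail at signal strengths where the scan with known size succeeds.
\end{con}

\subsection{More related work}

Several of our ingredients come from earlier work. Treating small and large overlaps separately is the plan of \citet[Section 3]{bis} as well as of \citet{lac}. The overlap $\rho$ used below is the `affinity of coverage' of the latter paper, which also points out that the penalty serves to eliminate candidates with small overlap. The penalty itself goes back to the adaptive test of \citet{bi}. Union bounds with summable weights are standard in model selection \citep{bbm}, and so is the regression of one normal variable on another. What we add is the use of the identity \eqref{identity} with the two inequalities \eqref{two}, which together replace the analysis of the candidates close to $S^*$.

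Size-adaptive localization is also the subject of Chapter 3 of the dissertation of \citet{liu}. We have not been able to examine the arguments of that chapter, so our comparison is with the outline in \citep{lac}. We know of no later proof. For known size, \citet{hwx} relate weak and exact recovery, and \citet{clr} treat sub-Gaussian noise without sharp constants. The recent sharp results of \citet{kc} and \citet{gm} concern detection rather than localization.

\subsection{Content}

Section~\ref{sec:scan} recalls the estimator and the theorem of Liu and Arias-Castro. Section~\ref{sec:gauss} contains the whole of our proof. Sections~\ref{sec:sub} and~\ref{sec:lower} give two complements, and Section~\ref{sec:discussion} lists some remaining questions.

\section{The multiscale scan}\label{sec:scan}

A submatrix is a nonempty set $S = I \times J \subset [M] \times [N]$. If $|I| = m$ and $|J| = n$, its score is
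\begin{equation}\label{score}
T_S = \frac{1}{\sqrt{mn}} \sum_{(i,j) \in S} X_{ij} - \lambda_S,
\qquad
\lambda_S = \sqrt{2 \log\bigg[ MN \binom{M}{m} \binom{N}{n} \bigg]}.
\end{equation}
The multiscale scan estimator is a maximizer of $T_S$ over all submatrices. Note that
\begin{equation}\label{kraft}
\sum_S e^{-\lambda_S^2/2} = 1,
\end{equation}
because each of the $MN$ possible sizes contributes $1/(MN)$. We write $T_*$ and $\lambda_*$ for $T_{S^*}$ and $\lambda_{S^*}$, and set
\begin{equation}\label{R}
R = \max\Big\{ \sqrt{m^* \log[m^*(M - m^*)]},\ \sqrt{n^* \log[n^*(N - n^*)]},\ \lambda_* \Big\}.
\end{equation}

\begin{thm}[\citealp{lac}, Theorem 2]\label{thm:lac}
Assume \eqref{model} and \eqref{regime}. Let $\theta_1 = CR/\sqrt{m^*n^*}$, where $C > 1$ solves
\begin{equation}\label{constant}
C = 2\big( [C/(C-1)]^{3/2} + [C/(C-1)]^{5/4} \big).
\end{equation}
If $\liminf \theta/\theta_1 > 1$, the multiscale scan estimator equals $S^*$ with probability tending to one.
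\end{thm}

\begin{rem}\label{rem:constant}
Equation \eqref{constant} implies $C > 4C/(C-1)$, that is, $C > 5$. Its solution is about $5.33$, whereas the value reported in \citep[Remark 1]{lac} is $4.32$. We prove the theorem for every $C \ge 4.3$, which covers both values.
\end{rem}

\section{Theoretical properties}

\subsection{Gaussian entries}\label{sec:gauss}

\begin{thm}[Exact recovery]\label{thm:main}
Assume \eqref{model} with $M \ge 3m^*$ and $N \ge 3n^*$. If $\theta\sqrt{m^*n^*} \ge 4.3\,R + u$ for some $u \ge 0$, then
\begin{equation}\label{bound}
\P\big( T_S \ge T_* \text{ for some } S \ne S^* \big)
\le e^{-u^2/2} + e^{-R^2/400} + \big( e^{2/m^* + 2/n^*} - 1 \big).
\end{equation}
\end{thm}

\begin{rem}
Theorem~\ref{thm:lac} follows, for any $C \ge 4.3$. Indeed, under \eqref{regime} the conditions $M \ge 3m^*$ and $N \ge 3n^*$ hold eventually, and $R \ge \sqrt{2\log(MN)} \to \infty$. If $\liminf \theta/\theta_1 > 1$, we may eventually take $u = \eta R$ with a fixed $\eta > 0$, and all three terms in \eqref{bound} tend to zero.
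\end{rem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We use the bound $\P(W \ge x) \le e^{-x^2/(2v)}$, valid for $x \ge 0$ and $W$ centered normal with variance at most $v$. For a submatrix $S$, let
\[
\rho = \rho_S = \frac{|S \cap S^*|}{\sqrt{|S|\,|S^*|}},
\qquad
Z_S = \frac{1}{\sqrt{|S|}} \sum_{(i,j) \in S} \eps_{ij},
\qquad
W_S = Z_S - \rho Z_{S^*}.
\]
The variables $Z_S$ and $Z_{S^*}$ are jointly normal with unit variances and correlation $\rho$, so $W_S$ is centered normal with variance $1 - \rho^2$. Also, $\rho < 1$ unless $S = S^*$. Since $T_S = \rho\,\theta\sqrt{m^*n^*} + Z_S - \lambda_S$, the signal cancels in $T_S - \rho T_*$, and we get
\begin{equation}\label{identity}
T_S - T_* = W_S - (1 - \rho)\,T_* - (\lambda_S - \rho\lambda_*).
\end{equation}
As $\lambda_* \le R$, we have $T_* \ge 3.3\,R + u + Z_{S^*}$, so that $T_* \ge 3.3\,R$ except with probability at most $e^{-u^2/2}$. By \eqref{identity}, the probability in \eqref{bound} is therefore at most
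\begin{equation}\label{union}
e^{-u^2/2} + \sum_{S \ne S^*} \P(W_S \ge \tau_S),
\qquad \text{where } \tau_S = 3.3\,(1-\rho)R + \lambda_S - \rho\lambda_*.
\end{equation}

\medskip\noindent
\emph{Terms with $\rho \le 3/4$.}
Here $\tau_S \ge \lambda_S + 0.075\,R$, so $\P(W_S \ge \tau_S) \le e^{-\lambda_S^2/2}\, e^{-R^2/400}$. By \eqref{kraft}, these terms add up to at most $e^{-R^2/400}$.

\medskip\noindent
\emph{Terms with $\rho > 3/4$.}
We check below that such an $S = I \times J$ satisfies
\begin{equation}\label{two}
\frac{1}{\rho^2} - 1 \ \ge\ d(I,J) := \frac{|I \symd I^*|}{m^*} + \frac{|J \symd J^*|}{n^*}
\qquad \text{and} \qquad
\lambda_S \ge \rho\lambda_*,
\end{equation}
where $\symd$ is the symmetric difference. Thus $\tau_S \ge 3.3\,(1-\rho)R$. Since $\rho/(1+\rho) > 3/7$ and $(3.3 \times 3/7)^2 = 98.01/49 > 2$,
\[
\frac{\tau_S^2}{2(1-\rho^2)}
\ \ge\ \frac12 \bigg( \frac{3.3\,\rho}{1+\rho} \bigg)^2 \bigg( \frac{1}{\rho^2} - 1 \bigg) R^2
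\ \ge\ R^2\, d(I,J).
\]
By the binomial theorem, these terms add up to at most
\[
\sum_{(I,J) \ne (I^*,J^*)} e^{-R^2 d(I,J)}
= \big(1 + e^{-R^2/m^*}\big)^M \big(1 + e^{-R^2/n^*}\big)^N - 1
\le e^{2/m^* + 2/n^*} - 1.
\]
The last step holds because \eqref{R} gives $M e^{-R^2/m^*} \le M/[m^*(M-m^*)] \le 2/m^*$, and likewise for the columns. With \eqref{union}, this gives \eqref{bound}.

\medskip\noindent
\emph{Verification of \eqref{two}.}
Let $m = |I|$, $n = |J|$, $s = |I \cap I^*|$ and $t = |J \cap J^*|$, so that $\rho^{-2} = (mm^*/s^2)(nn^*/t^2)$. We have
\[
\frac{mm^*}{s^2} = \bigg(1 + \frac{|I \setminus I^*|}{s}\bigg)\bigg(1 + \frac{|I^* \setminus I|}{s}\bigg) \ge 1 + \frac{|I \symd I^*|}{m^*}.
\]
Multiplying this by its analogue for the columns gives the first inequality.

For the second, note that $\rho^2 \le s^2/(mm^*) \le \min(m/m^*, m^*/m)$. In particular, $m \le 2m^* \le M - m^*$. So if $m \ge m^*$, then $\binom{M}{m} \ge \binom{M}{m^*}$. If $m < m^*$, then $\log\binom{M}{m} \ge \frac{m}{m^*} \log\binom{M}{m^*}$, because $\frac1m \log\binom{M}{m}$ is the average of the first $m$ terms of the decreasing sequence $\log[(M-i+1)/i]$. In both cases
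\[
\log\binom{M}{m} \ge \rho^2 \log\binom{M}{m^*}.
\]
Adding the analogue for the columns and $\log(MN) \ge \rho^2 \log(MN)$ gives $\lambda_S^2 \ge \rho^2\lambda_*^2$.
\end{proof}

\subsection{An extension to sub-Gaussian entries}\label{sec:sub}

Normality entered only through tail bounds for $-Z_{S^*}$ and $W_S$. These are linear forms in the $\eps_{ij}$ whose squared coefficients sum to $1$ and $1 - \rho^2$, respectively. Chernoff's method gives the same tail bounds whenever the $\eps_{ij}$ are independent and satisfy $\E e^{x\eps_{ij}} \le e^{x^2/2}$ for all real $x$. Theorem~\ref{thm:main} therefore holds as stated for such noise, identically distributed or not.

\subsection{A lower bound for the multiscale scan}\label{sec:lower}

\citet[Section 6]{lac} ask whether their estimator reaches the threshold $\theta_0$, and conjecture that it is essentially minimax. Returning to normal noise, we use \eqref{identity} to show that it can lose a constant factor. This is not needed for Theorem~\ref{thm:lac}.

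\begin{prp}\label{prp:lower}
In the model \eqref{model}, let $m^* = k \to \infty$ and $M = N = k^2$, and let $n^* \to \infty$ with $n^* = o(k)$. Put $L = \sqrt{2k\log k}$. If $\theta\sqrt{m^*n^*} = cL$ with $c \in (0,3)$ fixed, then with probability tending to one, $S^*$ does not maximize the score \eqref{score}.
\end{prp}

\begin{rem}
In this setting \eqref{regime} holds, $\theta_0\sqrt{m^*n^*} \sim (1+\sqrt2)L$, and $\sqrt6\,R \sim 3L$. Hence for $1 + \sqrt2 < c < 3$ the multiscale scan fails, while the scan with known size succeeds by Theorem~\ref{thm:known}. Also, Theorem~\ref{thm:lac} becomes false if $C$ is replaced by a number smaller than $\sqrt6$.
\end{rem}

\begin{proof}[Proof of Proposition~\ref{prp:lower}]
From $k^k \le \binom{M}{k} \le (ek)^k$ and $\binom{N}{n^*} \le k^{2n^*}$ we get $\lambda_* \sim L$, and so $T_* = (c - 1 + o_P(1))L$. The variables $\xi_i = (n^*)^{-1/2}\sum_{j \in J^*} \eps_{ij}$, $i \in I^*$, are independent standard normal; let $\bar\xi$ be their average. Let $S$ be obtained from $S^*$ by deleting the row with the smallest $\xi_i$. Then $\rho^2 = 1 - 1/k$, so $1 - \rho \sim 1/(2k)$. Since $-\min_i \xi_i/\sqrt{2\log k} \to 1$ in probability,
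\[
W_S = \frac{\bar\xi - \min_i \xi_i}{\sqrt{k-1}} = (1 + o_P(1))\,\frac{L}{k}.
\]
Moreover,
\[
\lambda_S^2 - \rho^2\lambda_*^2 = \frac{\lambda_*^2}{k} - 2\log\frac{M-k+1}{k} = o(\log k),
\]
and dividing by $\lambda_S + \rho\lambda_* \sim 2L$ gives $\lambda_S - \rho\lambda_* = o(L/k)$. Now \eqref{identity} reads
\[
T_S - T_* = \bigg( \frac{3-c}{2} + o_P(1) \bigg) \frac{L}{k},
\]
which is positive with probability tending to one.
\end{proof}

\section{Conclusion and discussion}\label{sec:discussion}

Exact recovery by the multiscale scan rests on two properties of its penalty: the normalization \eqref{kraft}, and the inequality $\lambda_S \ge \rho\lambda_*$ near $S^*$. We close with two questions that our argument leaves open.

\medskip\noindent
\textbf{The best constant}: The smallest value of $C$ for which Theorem~\ref{thm:lac} holds lies between $\sqrt6 \approx 2.45$ and $4.3$. We chose the numbers in the proof for ease of checking. Is $\sqrt6$ the true value?

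\medskip\noindent
\textbf{Exponential families}: \citet[Theorem 4]{lac} also state a variant for exponential families, with a larger penalty and a restricted range of sizes. We have not treated that variant, and Section~\ref{sec:sub} does not cover Poisson entries. Does it have an equally short proof?

\end{document}
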